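# The Exact Price of Adversarial Outliers in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression with isotropic Gaussian design when an adversary who sees all the data replaces a fraction $\varepsilon$ of the responses. The noise distribution is arbitrary and unknown, and $s\log(p/s)/n$ tends to a constant $R$. We define a radius $r(R,\varepsilon)$ through a one-dimensional mutual information problem and prove that (a) the minimax error lies between $r(R,\varepsilon)$ and $r(R,2\varepsilon)$, with no unspecified constants; (b) for variable screening, and for estimation assisted by a vanishing fraction of verified observations, the optimal error is exactly $r(R,\varepsilon)$ for every $\varepsilon<1$, and it is attained without knowing the sparsity, the noise law or $\varepsilon$; (c) for Gaussian noise and $R\le\frac12\log2$, the minimax error is $\sigma\big(\sqrt{e^{2R}-1}+(2+o(1))\,\varepsilon\log(1/\varepsilon)\big)$ as $\varepsilon\to0$, with another explicit constant for larger $R$. The procedures are not computationally efficient.

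## 1. Introduction

A basic question of robust statistics is how much accuracy a given number of corrupted observations destroys. We study it in the model
$$
y_i=X_i^T\beta^*+\theta_i^*+\xi_i,\qquad i=1,\dots,n .
$$
The vector $\beta^*\in\mathbb R^p$ has at most $s$ non-zero coordinates, and the $\xi_i$ are i.i.d. with an unknown law $F$. The vector $\theta^*$ has at most $\varepsilon n$ non-zero entries, chosen by an adversary who knows $\beta^*$, the design and the noise.

Minsker, Ndaoud and Wang [14], continuing [4, 21], constructed a tuning-free estimator for this model. For sub-Gaussian noise of scale $\sigma$ and a well-conditioned design, its error is at most a constant multiple of
$$
\sigma\Big(\sqrt{\tfrac{s\log(ep/s)}{n}}+\varepsilon\log\tfrac1\varepsilon\Big),\tag{1.1}
$$
provided that both terms are small. They also gave versions for heavy-tailed noise. Bounds of this type do not identify the best achievable error. The noise enters only through a tail condition, the constants are unspecified, and the logarithm in the second term is not matched by the known lower bounds.

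We address this question for isotropic Gaussian design when $s\log(p/s)/n\to R$. Let $G\sim N(0,1)$ and $\xi\sim F$ be independent, and set
$$
I_\varepsilon(\alpha)=\inf\big\{I(G;Y):\ \Pr(Y\neq\alpha G+\xi)\le\varepsilon\big\},\qquad r(R,\varepsilon)=\sup\{\alpha\ge0:\ I_\varepsilon(\alpha)\le R\}.\tag{1.2}
$$
Here $I$ is mutual information, and the infimum is over real random variables $Y$ defined jointly with $(G,\xi)$. Let $\mathcal M(R,\varepsilon)$ be the asymptotic minimax $\ell_2$ error. We prove the following.

**(a)** For every noise law, every $R>0$ and every $\varepsilon<1/2$,
$$
r(R,\varepsilon)\le\mathcal M(R,\varepsilon)\le r(R,2\varepsilon).
$$
No factor is lost in the error or in the sample size. The only slack is a factor 2 in the number of outliers. The estimator uses neither $s$ nor $F$.

**(b)** The factor 2 disappears if the task is to select slightly more than $O(s)$ variables and miss as little of $\beta^*$ as possible. The optimal norm of the missed part is exactly $r(R,\varepsilon)$, for every noise law and every $\varepsilon<1$. Under a mild condition on $F$, this is also the exact minimax estimation error given $m$ additional uncorrupted observations, where $s\ll m\ll n$.

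**(c)** For $N(0,\sigma^2)$ noise and $R\le\frac12\log 2$, with no uncorrupted observations supplied,
$$
\mathcal M(R,\varepsilon)=\sigma\Big(\sqrt{e^{2R}-1}+(2+o_\varepsilon(1))\,\varepsilon\log\tfrac1\varepsilon\Big).
$$
Thus the second term of (1.1), logarithm included, is the true marginal cost of the outliers. We find the constant for every $R$. We also show that for large $R$ the factor 2 in (a) cannot be removed.

### 1.1. Structure of the paper.

Section 2 defines the procedures, states the upper and lower bounds, and outlines the arguments. Section 3 compares them with earlier work and lists what remains open. The proofs are in the appendix.

### 1.2. Notation.

For $A\subseteq\{1,\dots,p\}$, $\mathbb R^A$ is the space of vectors supported on $A$, $v_A$ is the projection of $v$ onto it, and $X_A$ is the corresponding set of columns. The support of $b$ is $S(b)$, and $S=S(\beta^*)$. Logarithms are natural. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$, while $o_\varepsilon(1)$ tends to zero as $\varepsilon\to0$. "With high probability" (w.h.p.) means with probability tending to 1, uniformly over $\beta^*$ and the adversary.

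## 2. Main results.

In matrix form the model is $y=X\beta^*+\theta^*+\xi$. The following assumptions hold throughout.

**Assumption 1.** The entries of $X$ are i.i.d. $N(0,1)$. The $\xi_i$ are i.i.d., independent of $X$, with an arbitrary fixed law $F$.

**Assumption 2.** $\|\beta^*\|_0\le s$, $p/s\to\infty$ and $s\log(p/s)/n\to R\in(0,\infty)$.

**Assumption 3.** $\|\theta^*\|_0\le\varepsilon n$ for a fixed $\varepsilon\in[0,1)$. Otherwise $\theta^*$ is any, possibly randomized, function of $(X,\xi,\beta^*)$.

Assumption 2 implies that $s\sim Rn/\log(p/n)=o(n)$, and that uniformly in $a\le s$,
$$
\log\tbinom pa\le a\log(p/s)+s=(Ra/s+o(1))\,n.\tag{2.1}
$$
We define $\mathcal M(R,\varepsilon)$ as the infimum of all $\alpha$ such that some estimator, which may know $F$, $s$ and $\varepsilon$, satisfies $\|\hat\beta-\beta^*\|_2\le\alpha$ w.h.p. Our bounds on it hold for every sequence $(p,s)$ obeying Assumption 2.

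Both procedures use one statistic. A *$k$-labelling* of $t\in\mathbb R^n$ is obtained by choosing $k-1$ thresholds and replacing each $t_i$ by the number of thresholds strictly below it. Let $\hat I_k(t,z)$ be the largest empirical mutual information between a $k$-labelling of $t$ and a $k$-labelling of $z$. It is non-decreasing in $k$ and invariant under positive rescaling of either argument. Put
$$
\Delta_k(a)=2\log\tbinom{nk+a+k}{a+k}+k^2\log(n+1).
$$
For fixed $k$ and $a=O(s)$ we have $\Delta_k(a)=o(n)$.

**The estimator.** Call $b\in\mathbb R^p$ *plausible* if there is $y'$ with $\|y'-y\|_0\le\varepsilon n$ such that, for all $k\ge2$, all non-empty $A$ and all $u\in\mathbb R^A$,
$$
n\hat I_k(Xu,\ y'-Xb_A)\le\log\tbinom p{|A|}+\Delta_k(|A|)+2\log(nk|A|).\tag{2.2}
$$
Define
$$
d(b,b')=\|(b-b')_{S(b)}\|_2,\qquad \mathrm{rad}(b)=\sup\{d(b,b'):\ b'\text{ plausible}\}.
$$
Let $\hat\beta$ be the point of smallest norm satisfying $\|\hat\beta-b\|_2\le\mathrm{rad}(b)$ for every plausible $b$. We show in Section B.2 that such a point always exists.

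**The selector.** Put $s_k=\lfloor kn/\log(p/n)\rfloor$. For $k\geq 2$, construct a set $\hat T_k$ as follows, making all choices by a fixed rule.

1. For each $j\le k$, start with all observations unmarked. While some $s_j$-sparse $b$ has $|y_i-X_i^Tb|\le j$ for at least $n/j$ unmarked $i$, record $b$ as a *pilot* and mark those observations.
2. For each pilot $b$, round the entries of $y-Xb$ to the nearest point of $k^{-1}\mathbb Z\cap[-k,k]$, and call the result $z$. Start from $T=S(b)$. Replace $T$ by $T\cup A$ as long as there are $A\subseteq T^c$ with $|A|\le s_k$, $u\in\mathbb R^A$ and $v\in\mathbb R^T$ such that
$$
n\hat I_k(Xu,\ z-Xv)>\log\tbinom p{|A|}+n/k.\tag{2.3}
$$
3. Let $\hat T_k$ be the union of the final sets $T$.

Given a budget of $N$ variables, let $\hat T=\bigcup_{2\le k\le K}\hat T_k$, where $K\le n$ is the largest integer for which this union has at most $N$ elements. The set $\hat T$ depends only on the data and on $N$.

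### 2.1. Upper error bounds.

**Theorem 2.1.** *Let $\varepsilon<1/2$ and $\alpha>r(R,2\varepsilon)$. Then $\|\hat\beta-\beta^*\|_2\le\alpha$ w.h.p.*

By *verified observations* we mean additional pairs from the model with no outliers, drawn independently after the adversary has acted.

**Theorem 2.2.** *Let $\varepsilon<1$ and $\alpha>r(R,\varepsilon)$.*

*(i) If $N/s\to\infty$, then $\|\beta^*_{\hat T^c}\|_2\le\alpha$ w.h.p.*

*(ii) Suppose that $m$ verified observations are available, with $m/s\to\infty$. Take $N=\lfloor(mn/\log(p/n))^{1/2}\rfloor$. Let $\check\beta$ minimize $\sum_i\sqrt{1+(y_i-X_i^Tb)^2}$ over $b\in\mathbb R^{\hat T}$, where the sum runs over the verified observations. Then $\|\check\beta-\beta^*\|_2\le\alpha$ w.h.p.*

The radius $r(R,\varepsilon)$ is finite for all $F$ and all $\varepsilon<1$, by Lemma A.3.

**Remark 2.1.** The familiar rates follow from (1.2). Suppose only that $\Pr(|\xi|\le\sigma)\ge1/2$, and let $\psi(x)$ be $x/(2\sigma)$ truncated to $[-1,1]$. Then
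$$
\mathbf E\,\mathrm{sgn}(G)\psi(\alpha G+\xi)\ge\tfrac14\mathbf E\min(\alpha|G|/\sigma,1).
$$
By Pinsker's inequality the left side is at most $\sqrt{2I_\varepsilon(\alpha)}+2\varepsilon$. Hence $r(R,\varepsilon)\le C\sigma(\sqrt R+\varepsilon)$ whenever $\sqrt R+\varepsilon\le c$, for absolute constants $C,c>0$. No moments are needed.

### 2.2. Lower error bounds.

**Theorem 2.3.** *(i) Let $\alpha<r(R,\varepsilon)$. There are a prior on $s$-sparse vectors and an adversary such that, for every estimator $\tilde\beta$ and every data-dependent set $\tilde T$ with $|\tilde T|\le n$,*
$$
\liminf_{n\to\infty}\ \Pr\big(\|\tilde\beta-\beta^*\|_2>\alpha\ \text{ and }\ \|\beta^*_{\tilde T^c}\|_2>\alpha\big)\ge1/2 .
$$
*(ii) If $I_0$ is finite on $[0,\infty)$, this remains true when $m=o(n)$ verified observations are available.*

*(iii) If $\varepsilon<1/2$, then also $\mathcal M(R,\varepsilon)\ge r\big(R/(1-2\varepsilon),0\big)/\sqrt2$.*

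The condition in (ii) holds, for example, when $F$ has a bounded density and finite variance. Theorems 2.1–2.3 give statements (a) and (b). In particular, $r(R,\varepsilon)$ is the exact screening error for every budget $s\ll N\le n$.

### 2.3. Gaussian noise.

**Theorem 2.4.** *Let $F=N(0,\sigma^2)$ and $r_0=\sqrt{e^{2R}-1}$.*

*(i) For fixed $R$, both $\mathcal M(R,\varepsilon)$ and $r(R,\varepsilon)$ equal*
$$
\sigma\Big(r_0+(\kappa+o_\varepsilon(1))\,\varepsilon\log\tfrac1\varepsilon\Big),\qquad\kappa=\begin{cases}2,&r_0\le1,\\ r_0+1/r_0,&r_0\ge1.\end{cases}
$$
*(ii) For all $R>0$ and $\varepsilon<1/2$, we have $r(R,\varepsilon)\le\sigma e^{(R+2)/(1-\varepsilon)}$, whereas*
$$
\sigma\sqrt{\tfrac12\big(e^{2R/(1-2\varepsilon)}-1\big)}\ \le\ \mathcal M(R,\varepsilon)\ \le\ \sigma e^{(R+2)/(1-2\varepsilon)} .
$$

So each end of the interval in (a) is relevant. The lower end gives the cost of the outliers to first order as $\varepsilon\to0$. The upper end gives the order of magnitude as $R\to\infty$. In that regime a vanishing fraction of verified observations reduces the error by a factor exponential in $R$.

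Part (i) is an expansion at fixed $R$, so it is consistent with Remark 2.1. It shows that no estimator can satisfy a bound of the form $\sigma(r_0+C\varepsilon)$. The logarithm can be removed only by enlarging the first term.

### 2.4. Main ideas of the proofs.

- For every $A$, the clean partial residual $X\beta^*+\xi-X\beta^*_A$ is independent of $X_A$. Hence $\beta^*$ is plausible, whatever the noise law. Applying (2.2) to a competitor $b$ with $A=S$ bounds $\beta^*-b$ on $S$, but says nothing about the other coordinates. They are handled by the inequality
$$
\|b-b'\|_2^2\le d(b,b')^2+d(b',b)^2.\tag{2.4}
$$
This loses a factor $\sqrt2$ in the diameter. Jung's theorem recovers exactly that factor in passing from diameter to radius.

- Two competing explanations may each discard $\varepsilon n$ responses, which produces $2\varepsilon$. However, a rounded response vector carries only $O(n)$ nats. The adversary can therefore make only boundedly many disjoint groups of variables look significant, and the selector keeps all of them.

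- Theorem 2.4(i) combines these observations. Jung's inequality is nearly tight only when there are many explanations with nearly disjoint supports. In that case the counting argument applies and restores $\varepsilon$ in place of $2\varepsilon$.

## 3. Discussion and comparison to existing results.

Bounds of order (1.1), or close to it, were proved for convex estimators in [4, 21, 14]. Li and Neykov [13] obtain the same order under strong contamination and note the remaining logarithmic gap. Gao [7] obtained a contamination term of order $\varepsilon$ in Huber's model. Diakonikolas, Gao, Kane, Pensia and Xie [5] show that order $\varepsilon$ is unavoidable for additive outliers, and that it can be improved when the outliers are randomly placed. These results all concern rates. The sharp threshold of Karmalkar and Price [12] concerns the breakdown of one estimator. The tail-dependent lower bound of [14] assumes a design column with entries $\pm1$, such as an intercept, so it does not conflict with Remark 2.1.

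Sharp results are available without outliers. For Gaussian noise and $s\log(p/s)=o(n)$, the minimax squared error is asymptotic to $2\sigma^2s\log(p/s)/n$ [20, 8]. Verzelen [22] showed that the risk grows exponentially beyond this regime. For binary signals at high signal-to-noise ratio, Reeves, Xu and Zadik [16] proved an all-or-nothing transition at the point where $\|\beta^*\|_2=\sigma r_0$. Scarlett and Cevher [19] expressed support recovery thresholds for a known channel through mutual information. Our lower bound is in the spirit of these two papers and uses the block prior of sparse superposition codes [10]. To our knowledge, no comparable formula was available for a constant fraction of adversarial outliers.

Several other ingredients are borrowed. The statistic $\hat I_k$ underlies the maximal information coefficient [17], and its analysis follows that of Goppa's maximum mutual information decoder [3]. Condition (2.2) is a distribution-free analogue of the Dantzig selector constraint [1]. Lemma A.4 is a weighted form of Jung's theorem [11]. Lemma A.2 adapts the random coding proof of list-decoding capacity [6, 18], and the pair $\varepsilon,2\varepsilon$ parallels the gap between that capacity and the Gilbert–Varshamov bound. The modified likelihood ratio in Lemma A.5 follows an idea of Huber [9]. Verified observations come from the semi-verified model of [2].

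Three limitations remain. We do not determine $\mathcal M(R,\varepsilon)$ inside the interval in (a) for general $(F,R,\varepsilon)$. Our upper bounds are asymptotic and require isotropic Gaussian design, whereas those of [14] are non-asymptotic and allow an unknown covariance. Finally, our procedures use exhaustive search, and $\hat\beta$ takes $\varepsilon$ as an input.

## Appendix A. Technical results.

We use three standard facts; see [15, 23].

**(F1)** Mutual information is lower semicontinuous under weak convergence. For variables with values in $[-\infty,\infty]$, it is the supremum of the mutual informations of their quantizations by finitely many thresholds, and the thresholds may be taken from any dense set.

**(F2)** If $\Lambda>0$ and $Z(v)=\mathbf E\Lambda(G,v)<\infty$, then $I(G;V)\ge\mathbf E\log\big(\Lambda(G,V)/Z(V)\big)$.

**(F3)** Call $(X,\zeta)$ *$\delta$-regular on $A$* if, for all $u,v\in\mathbb R^A$, the empirical distribution function of the pairs $(X_i^Tu,X_i^Tv+\zeta_i)$ is uniformly within $\delta$ of the distribution function of $(X_1^Tu,X_1^Tv+\xi_1)$. For fixed $\delta>0$, $(X,\xi)$ is $\delta$-regular on $S$ w.h.p. This follows from the Vapnik–Chervonenkis theorem, because intersections of two half-spaces in $\mathbb R^{s+1}$ have VC dimension $O(s)=o(n)$.

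**Lemma A.1.** *Let $U,V$ be independent matrices with $n$ rows and at most $a$ columns each, and let the rows of $U$ be i.i.d. For every $x>0$,*
$$
\Pr\Big(\sup_{u,v}\ n\hat I_k(Uu,Vv)>\Delta_k(a)+x\Big)\le e^{-x}.
$$

*Proof.* Permute the rows of $U$ uniformly at random, which does not change the joint law. Condition on the two original matrices.

A $k$-labelling of $Uu$ records which of $n(k-1)$ linear forms in at most $a+k$ variables are positive. By Sauer's lemma there are at most $\binom{nk+a+k}{a+k}$ such labellings, and the same holds for $V$.

Fix a pair of labellings. The probability of a given contingency table $(n_{jl})$ is
$$
\prod_j\binom{n_{j\cdot}}{n_{j1},\dots,n_{jk}}\Big/\binom{n}{n_{\cdot1},\dots,n_{\cdot k}}\le(n+1)^ke^{-nI},
$$
where $I$ is the mutual information of the table. Here we used the entropy bounds for multinomial coefficients. At most $(n+1)^{(k-1)^2}$ tables have the prescribed margins, and a union bound finishes the proof. ∎

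**Lemma A.2.** *Fix $k,M$, numbers $H,x>0$, and a sequence $a=O(s)$. Let $T_0$ be a deterministic set with $|T_0|\le a$. Let $\mathcal Z\subset\mathbb R^n$ be a set of at most $e^{Hn}$ vectors determined by $(X_{T_0},\xi)$. With probability at least $1-e^{-xn+o(n)}$,*
$$
\sum_{l=1}^M\Big(n\hat I_k(Xw_l,\ z-Xv_l)-\log\tbinom p{|A_l|}\Big)\le(H+x)n
$$
*for all $z\in\mathcal Z$, all disjoint $A_1,\dots,A_M\subseteq T_0^c$ of size at most $a$, all $w_l\in\mathbb R^{A_l}$, and all $v_l$ supported on $T_{l-1}=T_0\cup A_1\cup\dots\cup A_{l-1}$.*

*Proof.* Condition on $(X_{T_0},\xi)$, and fix $z$ and the sets. Given $X_{T_{l-1}}$, apply Lemma A.1 with $U=X_{A_l}$ and $V=[z,X_{T_{l-1}}]$. The variable
$$
\sup_{w_l,v_l}n\hat I_k(Xw_l,z-Xv_l)-\Delta_k(Ma+1)
$$
is conditionally dominated by a standard exponential. The sum of these $M$ variables therefore exceeds $\tau$ with probability at most $(1+\tau)^Me^{-\tau}$. Take
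$$
\tau=\sum_l\log\tbinom p{|A_l|}+(H+x)n-M\Delta_k(Ma+1)=O(n).
$$
Now sum over $z$, over the sets of given sizes, and over the $(a+1)^M$ choices of sizes. ∎

For $h\ge0$, define $I_{\varepsilon,h}(\alpha)$ as in (1.2), with the constraint $\Pr(|Y-\alpha G-\xi|>h)\le\varepsilon$. Set $I_{\varepsilon,h}(\infty)=\infty$.

**Lemma A.3.** *Let $\varepsilon<1$. Let $g:[0,\infty]\to\mathbb R$ be upper semicontinuous, with $g<I_{\varepsilon,h}$ everywhere. There is $\delta>0$ with the following property. Suppose that $t,\zeta,z\in\mathbb R^n$ and $\alpha\in[0,\infty)$ satisfy:*

- *the empirical distribution function of $(t_i,\zeta_i)$ is uniformly within $\delta$ of that of $(G,\xi)$;*
- *$|z_i-\alpha t_i-\zeta_i|>h+\delta$ for at most $(\varepsilon+\delta)n$ indices.*

*Then $\hat I_k(t,z)\ge g(\alpha)+\delta$ for all $k\ge1/\delta$.*

*Moreover, the infimum in (1.2) is attained, and $I_\varepsilon(\alpha)\to\infty$ as $\alpha\to\infty$.*

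*Proof.* Suppose that there is a counterexample for each $\delta=1/j$. By monotonicity in $k$ we may take $k=j$. Pass to a subsequence along which $\alpha_j\to\alpha\in[0,\infty]$.

Suppose that $\alpha<\infty$. Along a further subsequence, the empirical laws of $(t_i,\zeta_i,z_i)$ converge weakly on $\mathbb R^2\times[-\infty,\infty]$ to the law of some $(G,\xi,Y)$. Skorokhod's representation and Fatou's lemma give $\Pr(|Y-\alpha G-\xi|>h)\le\varepsilon$. Replacing infinite values of $Y$ by 0 preserves this constraint and does not increase information. Hence $I(G;Y)\ge I_{\varepsilon,h}(\alpha)$.

If $\alpha=\infty$, use $z/\alpha_j$ in place of $z$. The limit has $\Pr(Y=G)\ge1-\varepsilon>0$. The diagonal is a null set for the product of the marginals, so $I(G;Y)=\infty$.

In both cases (F1) gives a finite quantization, with thresholds that are not atoms, whose information exceeds $g(\alpha)$. The corresponding empirical tables converge. Thus $\liminf\hat I_j>g(\alpha)\ge\limsup g(\alpha_j)$, a contradiction.

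The last two assertions follow from the same compactness argument, applied to laws that nearly attain the infimum in (1.2), together with lower semicontinuity. ∎

**Lemma A.4.** *Let $\mathcal B\subseteq\mathbb R^p$ and $\varrho:\mathcal B\to[0,\infty]$. Suppose that $\frac12\mathbf E\|b-b'\|_2^2\le\mathbf E\varrho(b)^2$ whenever $b,b'$ are i.i.d. with a finitely supported law on $\mathcal B$. Then the closed balls with centers $b\in\mathcal B$ and radii $\varrho(b)$ have a common point.*

*Proof.* By compactness it suffices to treat finitely many balls of finite radius. Let $x$ range over the convex hull of their centers, and $\nu$ over probability measures on the centers. The minimax theorem gives
$$
\min_x\max_\nu\mathbf E_\nu\big(\|x-b\|_2^2-\varrho(b)^2\big)=\max_\nu\Big(\tfrac12\mathbf E_{\nu\otimes\nu}\|b-b'\|_2^2-\mathbf E_\nu\varrho(b)^2\Big)\le0.\qquad∎
$$

For the next lemma put $J(\alpha)=\frac12\log(1+\alpha^2)$ and $L=\log(1/\varepsilon)$. Let $\chi(\alpha)=2\alpha/(1+\alpha^2)$ for $\alpha\le1$, and $\chi(\alpha)=1$ for $\alpha\ge1$.

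**Lemma A.5.** *Let $F=N(0,1)$. Then:*

*(i) $I_\varepsilon(\alpha)\ge(1-\varepsilon)J(\alpha)-2$;*

*(ii) $I_\varepsilon(\alpha)\ge(1-\varepsilon)J(\alpha)-\chi(\alpha)\varepsilon L-\varepsilon(\log L+4)$ for $0<\varepsilon\le1/e$;*

*(iii) $I_\varepsilon(\alpha)\le J(\alpha)-(\chi(\alpha)+o_\varepsilon(1))\varepsilon L$, uniformly for bounded $\alpha$;*

*(iv) $I_{\varepsilon,h}(\alpha)\ge I_{\varepsilon+h/\tau}\big(\alpha/\sqrt{1+\tau^2}\big)$ for $\tau>0$.*

*Proof.* Let $\bar\rho=(1+\alpha^2)^{-1/2}$ and $\rho=\alpha\bar\rho$. Put $V=\bar\rho Y$ and $V^0=\rho G+\bar\rho\xi$. The density of $(G,V^0)$ with respect to $N(0,I_2)$ is $\Lambda_0=e^{J(\alpha)+\varphi}$, where
$$
\varphi(t,v)=\tfrac12(v^2-x^2)\quad\text{for }v=\rho t+\bar\rho x .
$$
The variable $W=(G^2+\xi^2)/2$ is standard exponential. We have $\mathbf E\varphi(G,V^0)=0$ and $|\varphi(G,V^0)|\le W$.

(i) Apply (F2) with $\Lambda=(\Lambda_0+1)/2$, for which $Z=1$. Use $\Lambda\ge\Lambda_0/2$ when $V=V^0$, and $\Lambda\ge1/2$ otherwise.

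(ii) We first show that if $v=\rho t+\bar\rho x$ and $t^2+x^2\le2\lambda$, then for every $v'=\rho t+\bar\rho x'$,
$$
\varphi(t,v)-\chi(\alpha)\lambda\le\max\Big\{\varphi(t,v'),\ \min\big(0,\tfrac{t^2+v'^2}2-\lambda\big)\Big\}.\tag{A.1}
$$
By homogeneity and symmetry, assume that $2\lambda=1$ and $t\ge0$. Put $\zeta=\sqrt{1-t^2}$, $P=(\bar\rho t-\rho\zeta)_+$ and $Q=(\bar\rho\zeta-\rho t)_+$. Then
$$
2\varphi(t,v)=t^2-(\bar\rho t-\rho x)^2\le t^2-P^2 .
$$
Twice the right side of (A.1) is at least $Q^2-\zeta^2$. For $|x'|\ge\zeta$ this holds because $|v'|\ge Q$ and $Q\le\zeta$. For $|x'|\le\zeta$ it holds because $v'^2-x'^2$ is concave in $x'$ and is at least $Q^2-\zeta^2$ at both endpoints. Finally,
$$
\sqrt{P^2+Q^2}\ge tP+\zeta Q\ge\bar\rho-2\rho t\zeta\ge\bar\rho-\rho .
$$
Since $1-(\bar\rho-\rho)_+^2=\chi(\alpha)$, (A.1) follows.

Now take $\Lambda=\Lambda_0+L^{-1}\min\{1,e^{(t^2+v^2)/2-L}\}$. When $V\ne V^0$, (A.1) with $\lambda=\max(L,W)$ gives
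$$
\log\Lambda(G,V)\ge\varphi(G,V^0)-\chi(\alpha)\max(L,W)-\log L .
$$
When $V=V^0$, use $\Lambda\ge\Lambda_0$. Since $\mathbf E(W-L)_+=\varepsilon$,
$$
\mathbf E\log\Lambda(G,V)\ge(1-\varepsilon)J(\alpha)-\chi(\alpha)\varepsilon L-\varepsilon\log L-\varepsilon .
$$
Also $1\le Z\le1+1/L$ and $\mathbf EZ(V^0)=1+\varepsilon(L+1)/L$, so $\mathbf E\log Z(V)\le3\varepsilon$. Apply (F2).

(iii) We use $I(G;V)\le\mathrm{KL}\big(\mathrm{Law}(G,V)\,\|\,N(0,I_2)\big)$.

For $\alpha\le1$, choose $\tau$ so that $E=\{G\xi\ge\tau\}$ has probability $\varepsilon$. Then $\tau\ge(1-o_\varepsilon(1))L$. Change the sign of $\xi$ on $E$. The new law has divergence $2\varepsilon\log2$ from the old one, and $\varphi$ decreases by $2\rho\bar\rho\,G\xi$ on $E$. Hence
$$
I(G;V)\le J(\alpha)+2\varepsilon\log2-\chi(\alpha)\varepsilon\tau .
$$

For $\alpha\ge1$, choose $\tau$ so that $E=\{G\ge\rho\tau,\ \xi\ge\bar\rho\tau\}$ has probability $\varepsilon$. Then $\tau^2\sim2L$. On $E$, set $V=-|G'|$ for an independent standard normal $G'$. The new density is $f_1+f_2$, where
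$$
f_1=\Lambda_0\mathbf 1_{E^c},\qquad f_2=2\Pr(\xi\ge\bar\rho\tau)\,\mathbf 1\{t\ge\rho\tau,\ v\le0\}.
$$
On the support of $f_2$ we have $\varphi\le-\rho^2t^2/(2\bar\rho^2)\le-\bar\rho^2\tau^2/2$, because $\rho\ge\bar\rho$. Thus $f_1+f_2\le(1+1/\bar\rho)e^{-\bar\rho^2\tau^2/2}$ there. By convexity,
$$
(f_1+f_2)\log(f_1+f_2)\le f_1\log f_1+f_2\big(1+\log(f_1+f_2)\big).
$$
The last term integrates to at most $-(\bar\rho^2+o_\varepsilon(1))\varepsilon L$. Given $E$, the vector $(G,\xi)/\tau$ tends to $(\rho,\bar\rho)$ in $L^2$. So the first term integrates to $J(\alpha)-(\rho^2+o_\varepsilon(1))\varepsilon L$. Adding the two proves (iii).

(iv) Add independent $N(0,\tau^2)$ noise to $Y$, which does not increase information. A shift by at most $h$ changes the law of this noise by at most $h/\tau$ in total variation. The result can therefore be coupled to equal $\alpha G+\xi+\tau G'$ with probability at least $1-\varepsilon-h/\tau$, where $G'$ is standard normal and independent of $(G,\xi)$. Divide by $\sqrt{1+\tau^2}$. ∎

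## Appendix B. Proofs of the main results.

### B.1. Proof of Theorem 2.3.

Fix $0<\alpha<r(R,\varepsilon)$. For (i) and (ii) it suffices to show that both errors are at least $\alpha-o(1)$ with probability at least $1/2-o(1)$, since $\alpha$ can be increased slightly.

**The channel.** By Lemma A.3 there are $\alpha'>\alpha$ and a feasible triple $(G,\xi,Y)$ for $\alpha'$ with $I(G;Y)\le R$. Put $x=(\alpha/\alpha')^2$. Write $G=\sqrt x\,G_1+\sqrt{1-x}\,G_2$, where $G_1,G_2$ are independent standard normal variables, conditionally independent of $(\xi,Y)$ given $G$. Then $Y_1=Y-\alpha'\sqrt{1-x}\,G_2$ is feasible for $\alpha$ with input $G_1$, and
$$
I(G_1;Y_1)\le I(G_1;Y\mid G_2)=I(G;Y)-I(G_2;Y).
$$
If $I(G_2;Y)=0$, then $I(G;Y)=0$, because the Ornstein–Uhlenbeck operator is injective. In either case $I(G_1;Y_1)<R$. From now on $(G,\xi,Y)$ denotes a feasible triple for $\alpha$ with $I:=I(G;Y)<R$.

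**The prior and the adversary.** Take $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ coordinates. Let $S$ contain one uniformly chosen coordinate from each block, and put $\beta^*=\alpha s^{-1/2}\mathbf 1_S$. Write $t_i(A)=s^{-1/2}\sum_{j\in A}X_{ij}$.

The adversary draws $y_i$ from the law of $Y$ given $(G,\xi)=(t_i(S),\xi_i)$. If this would change more than $\varepsilon n$ responses, it changes none. That happens with probability at most $1/2+o(1)$. It therefore suffices to show that, without the budget restriction, both errors are at least $\alpha-o(1)$ with probability tending to 1.

**The posterior.** Let $\Pi$ be the posterior law of the support. We claim that for each $\gamma\in(0,1)$, with $\delta=\gamma(R-I)/10$,
$$
\Pi\{S':|S'\cap S|\ge\gamma s\}\le e^{-\delta n}\quad\text{with probability tending to }1.\tag{B.1}
$$
Let $\ell$ be the logarithm of the density of $(G,Y)$ with respect to the product of its marginals. The left side of (B.1) equals $Z_\gamma/Z_0$, where
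$$
Z_\gamma=q^{-s}\sum_{S':\,|S'\cap S|\ge\gamma s}\ \prod_ie^{\ell(t_i(S'),y_i)} .
$$
Since $Z_0$ is the density of the data with respect to a probability measure, $\Pr(Z_0\le e^{-\delta n})\le e^{-\delta n}$.

For $A\subseteq S$, put $x=|A|/s$ and
$$
\ell_{A,i}=\log\mathbf E_{G'}\exp\ell\big(t_i(A)+\sqrt{1-x}\,G',\,y_i\big),\qquad G'\sim N(0,1).
$$
The columns outside $S$ are independent of $(X_S,y)$, so
$$
\mathbf E[Z_\gamma\mid S,X_S,y]\le\sum_{A\subseteq S,\ |A|\ge\gamma s}q^{-|A|}\exp\Big(\sum_i\ell_{A,i}\Big).\tag{B.2}
$$

Work conditionally on $S$. The variable $\ell_{A,i}$ is the information density of $(t_i(A),y_i)$. Reveal the $s$ independent summands of $t_i(S)$ one at a time. By independence and symmetry, the successive increments of information about $y_i$ are non-decreasing. Hence $\mathbf E\ell_{A,i}\le xI$.

Put $D_{A,i}=\ell_{A,i}-\ell(t_i(S),y_i)$. A change of measure gives $\mathbf Ee^{D_{A,i}}\le1$ and $\mathbf Ee^{-\ell_{A,i}}\le1$. Since $\ell(G,Y)$ is integrable, the negative parts of the $D_{A,i}$ are uniformly integrable. For $0<\lambda\le1$, the quantity $(e^{\lambda D}-1-\lambda D)/\lambda$ is at most $\lambda e^D$ when $D\ge0$, and at most $\min(|D|,\lambda D^2)$ when $D<0$. So there is a fixed $\lambda>0$ such that, for all $A$,
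$$
\log\mathbf Ee^{\lambda D_{A,i}}\le\lambda(\mathbf ED_{A,i}+\delta).
$$
Apply Chernoff's bound to each of the $2^s=e^{o(n)}$ sums $\sum_iD_{A,i}$, and the law of large numbers to $\sum_i\ell(t_i(S),y_i)$. With probability tending to 1,
$$
\sum_i\ell_{A,i}\le n(xI+3\delta)\quad\text{for all }A\subseteq S.
$$
Since $q^{-|A|}=e^{-nx(R+o(1))}$, the right side of (B.2) is then at most $e^{-6\delta n}$. Markov's inequality gives $Z_\gamma/Z_0\le e^{-4\delta n}$ with probability tending to 1, which proves (B.1).

In the setting of (ii), the verified observations contribute analogous factors, built from the information density of $(G,\alpha G+\xi)$. That density is integrable, so its sum over $m=o(n)$ observations is at most $\delta n$ with probability tending to 1. Each corresponding sum of the $D_{A,i}$ exceeds $\delta n$ with probability at most $e^{-\delta n}$. The bound on (B.2) thus grows by at most $e^{2\delta n}$, and (B.1) still holds.

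**Conclusion of (i) and (ii).** The set $\tilde T$ has $e^{o(n)}$ subsets $B$ of size $\lceil\gamma s\rceil$. Call $B$ *light* if $\Pi\{S'\supseteq B\}\le e^{-\delta n}$. Given the data, the probability that $S$ contains a light $B\subseteq\tilde T$ is at most $e^{o(n)-\delta n}$. On the event (B.1), every $B\subseteq S$ of this size is light. Hence $\Pr(|\tilde T\cap S|\ge\gamma s)\to0$ for every $\gamma$, and $\|\beta^*_{\tilde T}\|_2\to0$ in probability.

Apply this to the set $T$ of the $n$ coordinates of $\tilde\beta$ that are largest in absolute value. Then $\langle\tilde\beta,\beta^*\rangle\le\tau\|\tilde\beta\|_2$, where $\tau=\|\beta^*_T\|_2+\alpha\sqrt{s/n}\to0$ in probability. Therefore $\|\tilde\beta-\beta^*\|_2^2\ge\alpha^2-\tau^2$.

**Part (iii).** Use the same prior with $\alpha<r(R/(1-2\varepsilon),0)$. Draw $\beta$ from it, and generate $n-2\lfloor\varepsilon n\rfloor$ uncorrupted observations. Let $\beta'$ be a posterior draw given these observations. By (B.1) for this sample size, $\|\beta-\beta'\|_2\to\sqrt2\,\alpha$ in probability.

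Generate half of the remaining observations from $\beta$ and half from $\beta'$. The two vectors are exchangeable given the first part of the data. So the full data set is a legitimate corrupted sample when either one is regarded as the truth. Any estimator is at distance at least $\|\beta-\beta'\|_2/2$ from one of them, and hence cannot be within $\alpha''<\alpha/\sqrt2$ of the truth w.h.p. ∎

### B.2. Proof of Theorem 2.1.

By (2.4), plausible vectors satisfy $\|b-b'\|_2^2\le\mathrm{rad}(b)^2+\mathrm{rad}(b')^2$. Lemma A.4 shows that $\hat\beta$ exists.

Take $y'=X\beta^*+\xi$. Then $y'-X\beta^*_A=X\beta^*_{A^c}+\xi$ is independent of $X_A$. By Lemma A.1 and a union bound, $\beta^*$ fails to be plausible with probability at most
$$
\sum_{k\ge2}\sum_{a\ge1}(nka)^{-2}\le2/n^2 .
$$
It remains to show that $\mathrm{rad}(\beta^*)\le\alpha$ w.h.p.

Apply Lemma A.3 with $2\varepsilon$ in place of $\varepsilon$, $h=0$, and
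$$
g=R\ \text{ on }[\alpha,\infty],\qquad g=-1\ \text{ on }[0,\alpha).\tag{B.3}
$$
Fix the resulting $\delta$ and an integer $k\ge\max(2,1/\delta)$. By (F3) we may assume that $(X,\xi)$ is $\delta$-regular on $S$.

Let $b$ be plausible, with witness $y'$, and put $u=(\beta^*-b)_S$. The vector $y'-Xb_S$ agrees with $Xu+\xi$ outside at most $2\varepsilon n$ indices. If $\|u\|_2\ge\alpha$, Lemma A.3 with $t=Xu/\|u\|_2$ gives
$$
\hat I_k(Xu,\ y'-Xb_S)\ge R+\delta .
$$
But (2.2) with $A=S$, together with (2.1), bounds the same quantity by $R+o(1)$. Hence for large $n$ we have $d(\beta^*,b)<\alpha$ for every plausible $b$. ∎

### B.3. Proof of Theorem 2.2.

**The size of $\hat T_k$.** Fix $k$. Apply Lemma A.2 with $a=s_k$, with $\mathcal Z$ the set of all rounded vectors, and with
$$
H=\log(2k^2+1),\qquad x=k+1,\qquad M=\lceil k(H+x)\rceil .
$$
Take a union bound over the at most $e^{(k+o(1))n}$ possible supports $T_0$ of a pilot. If step 2 made $M$ additions, (2.3) would make the sum in Lemma A.2 larger than $Mn/k\ge(H+x)n$. So w.h.p. every run makes fewer than $M$ additions.

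There are at most $k^2$ pilots, so $|\hat T_k|=O(s)$ w.h.p. As $N/s\to\infty$, each fixed $\hat T_k$ is contained in $\hat T$ w.h.p.

**A pilot at bounded distance.** Fix an integer $j>R$ with $\Pr(|\xi|\le j)-\varepsilon>2/j$. We claim that for some constants $C_1,c_1>0$, w.h.p. every $2s_j$-sparse unit vector $v$ satisfies
$$
\|Xv\|_2\le C_1\sqrt n,\qquad\#\{i:|X_i^Tv|\le c_1\}<n/j^2.\tag{B.4}
$$
The first bound follows from the inequality $\Pr(\|X_A\|_{\rm op}>\sqrt n+\sqrt{|A|}+x)\le e^{-x^2/2}$ and a union bound over $e^{O(n)}$ supports.

For the second, take a net of mesh $c_1/(2jC_1)$ in the unit sphere of each support. For any fixed $c_1$, these nets contain at most $e^{(2j+o(1))n}$ points in total. If $v$ violates the second bound, the first bound shows that the nearest net point $v'$ has $|X_i^Tv'|\le2c_1$ for at least $n/(2j^2)$ indices. For a given $v'$ this has probability at most $2^n(2c_1)^{n/(2j^2)}$. Choosing $c_1$ small proves (B.4).

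W.h.p., $|y_i-X_i^T\beta^*|\le j$ for at least $2n/j$ indices. Since $s\le s_j$ for large $n$, fewer than $n/j$ of these remain unmarked at level $j$. That level has at most $j$ pilots, so one of them, say $b$, marks at least $n/j^2$ of these indices. On them $|X_i^T(\beta^*-b)|\le2j$. By (B.4),
$$
\|X(\beta^*-b)\|_2\le C_2\sqrt n,\qquad C_2=2jC_1/c_1 .
$$
The constant $C_2$ does not depend on $k$.

**Part (i).** Let $\delta$ be given by Lemma A.3 for $\varepsilon$, $h=0$ and the function (B.3). Fix $k\ge\max(j,2/\delta)$ so large that $\Pr(|\xi|>k/2)+4C_2^2/k^2<\delta$.

Let $T$ be the final set grown from the pilot $b$. Put $A=S\setminus T$, $u=\beta^*_A$ and $v=\beta^*_T-b$. Then $|z_i-X_i^Tv-X_i^Tu-\xi_i|\le1/k$, except when $i$ is an outlier, or $|\xi_i|>k/2$, or $|X_i^T(\beta^*-b)|>k/2$. W.h.p. there are at most $(\varepsilon+\delta)n$ exceptions.

If $\|u\|_2\ge\alpha$, then (F3) and Lemma A.3 give $\hat I_k(Xu,z-Xv)\ge R+\delta$. By (2.1), condition (2.3) would hold for large $n$, so $T$ would not be final. Hence $\|\beta^*_{T^c}\|_2<\alpha$, and $T\subseteq\hat T$ w.h.p.

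**Part (ii).** Here $N/s\to\infty$ and $N/m\to0$. Condition on $\hat T$, and assume that $\|\beta^*_{\hat T^c}\|_2\le\alpha$. The verified data follow a linear model on $\hat T$ with noise $\zeta_i=\xi_i+X_i^T\beta^*_{\hat T^c}$. This noise is independent of the selected covariates, and its possible laws form a tight family.

Let $f(x)=\sqrt{1+x^2}$ and $\gamma>0$. On the sphere of radius $\gamma$ around $\beta^*_{\hat T}$ in $\mathbb R^{\hat T}$, the expected excess loss is $\mathbf E[f(\zeta_1+\gamma G)-f(\zeta_1)]$. By strict convexity and tightness, it is bounded below by a positive constant. Since $f$ is 1-Lipschitz, symmetrization and contraction bound the expected uniform deviation of the empirical excess loss by $O(\gamma\sqrt{N/m})$. By convexity, $\|\check\beta-\beta^*_{\hat T}\|_2\le\gamma$ w.h.p.

Thus $\|\check\beta-\beta^*\|_2^2\le\alpha^2+\gamma^2$ w.h.p. As $\alpha>r(R,\varepsilon)$ and $\gamma>0$ are arbitrary, (ii) follows. ∎

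### B.4. Proof of Theorem 2.4.

By scaling, take $\sigma=1$, so that $I_0=J$ and $J(r_0)=R$. Part (ii) follows from Lemma A.5(i), Theorem 2.1 and Theorem 2.3(iii).

Put $\eta=\varepsilon\log(1/\varepsilon)$. Lemma A.5(ii) and (iii) give
$$
r(R,\varepsilon)=r_0+\Big(\frac{\chi(r_0)}{J'(r_0)}+o_\varepsilon(1)\Big)\eta,\qquad\frac{\chi(r_0)}{J'(r_0)}=\kappa .
$$
Since $\mathcal M\ge r$, it remains to prove the matching upper bound on $\mathcal M$.

Fix $\gamma\in(0,1)$ and $M=\lceil6/\gamma\rceil$. Below, $\varepsilon$ is fixed and sufficiently small in terms of $R$ and $\gamma$, and $C$ depends only on $R$.

**A smaller set of candidates.** For $j=1,2$ put
$$
g_j(\alpha)=\min\{J(\alpha),R+1\}-(j\chi(\alpha)+\gamma)\eta .
$$
Lemma A.5(ii), and Lemma A.5(iv) with $\tau=\sqrt\varepsilon$, give $g_1<I_{\varepsilon+\varepsilon^2,\varepsilon^2}$ and $g_2<I_{2\varepsilon}$. Fix $\delta\le\varepsilon^2/8$ and $k\ge1/\delta$ for which Lemma A.3 applies in both cases.

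Let $\mathcal E$ be the set of vectors with at most $\varepsilon n$ non-zero entries, all in the grid $\varepsilon^2\mathbb Z\cap[-1/\varepsilon,1/\varepsilon]$. Then $|\mathcal E|\le e^{5\eta n}$.

Let $\mathcal B$ consist of the $s$-sparse vectors $b$ for which there is $y^b=Xb+\xi^b$, with $\|y^b-y\|_0\le\varepsilon n$, satisfying the following three conditions.

- **(C1)** $(X,\xi^b)$ is $\delta$-regular on $S(b)$.
- **(C2)** For all $|A|\le s$ and $u\in\mathbb R^A$,
$$
\hat I_k(Xu,\ y^b-Xb_A)\le R|A\setminus S(b)|/s+\gamma\eta .
$$
- **(C3)** For all $e\in\mathcal E$, and all $A_l,w_l,v_l$ as in Lemma A.2 with $T_0=S(b)$ and $a=s$,
$$
\sum_{l=1}^M\Big(\hat I_k(Xw_l,\ y^b+e-Xv_l)-R|A_l|/s\Big)\le6\eta .
$$

W.h.p. $\beta^*\in\mathcal B$, with $\xi^{\beta^*}=\xi$. Indeed, (C1) is (F3). Condition (C2) follows from Lemma A.1 and (2.1), since at most $2^s\binom pa$ sets have $|A\setminus S|=a$. Condition (C3) follows from (2.1) and Lemma A.2 with $H=5\eta$ and $x=\eta/2$.

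Our estimator is the center of the smallest ball containing $\mathcal B$. The rest of the proof is a deterministic bound on its radius.

**Two candidates.** Let $b,b_0\in\mathcal B$ and $A\subseteq S(b)$. Put
$$
u=(b-b_0)_A,\qquad w=b_{A^c},\qquad\alpha=\|u\|_2\big/\sqrt{1+\|w\|_2^2}.
$$
Outside at most $2\varepsilon n$ indices, $y^{b_0}-X(b_0)_A$ equals $Xu+(Xw+\xi^b)$. The vectors $u,w$ have disjoint supports inside $S(b)$. After division by $\sqrt{1+\|w\|_2^2}$, condition (C1) for $b$ and Lemma A.3 give $\hat I_k(Xu,y^{b_0}-X(b_0)_A)\ge g_2(\alpha)$; this is trivial if $u=0$.

Compare this with (C2) for $b_0$. Since $4\eta<1$, the truncation in $g_2$ is inactive, and
$$
J(\alpha)\le R|A\setminus S(b_0)|/s+2(\chi(\alpha)+\gamma)\eta.\tag{B.5}
$$
Write $\omega(b,b_0)=|S(b)\cap S(b_0)|/s$. Taking $A=S(b)$ gives $J(d(b,b_0))\le R(1-\omega(b,b_0))+4\eta$. By convexity of the exponential,
$$
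d(b,b_0)^2\le\big(1-\omega(b,b_0)\big)r_0^2+C\eta.\tag{B.6}
$$

**Many candidates with small overlaps.** Define $r_\gamma$ by $J(r_\gamma)=R+(\chi(r_0)+7\gamma)\eta$. Choose $\omega_0>0$ with $RM\omega_0<J(\gamma/2)$. Neither $M$ nor $\omega_0$ depends on $\varepsilon$.

*Claim. Let $b_0,b_1,\dots,b_M\in\mathcal B$, not necessarily distinct, and suppose that $\omega(b_l,b_{l'})\le\omega_0$ for $1\le l<l'\le M$. Then $d(b_l,b_0)\le r_\gamma$ for some $l\ge1$.*

To prove it, write $S_l=S(b_l)$ and set
$$
A_l=S_l\setminus(S_0\cup\dots\cup S_{l-1}),\quad B_l=S_l\setminus A_l,\quad w_l=(b_l)_{A_l},\quad\alpha_l=\frac{\|(b_l-b_0)_{B_l}\|_2}{\sqrt{1+\|w_l\|_2^2}} .
$$
Since $b_0$ vanishes on $A_l$,
$$
J(d(b_l,b_0))=J(\|w_l\|_2)+J(\alpha_l).\tag{B.7}
$$
We bound the two terms separately.

We have $|B_l\setminus S_0|\le M\omega_0s$. So (B.5) with $A=B_l$ gives $\alpha_l\le\gamma/2$, and hence $\chi(\alpha_l)\le\gamma$. Using (B.5) again,
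$$
J(\alpha_l)\le R|B_l|/s+4\gamma\eta.\tag{B.8}
$$

Next let $e\in\mathcal E$ be obtained by rounding $y-y^{b_0}$ to the grid. We have
$$
y^{b_l}-y^{b_0}=\big[X(b_l-b_0)_{S_l}+\xi^{b_l}\big]-\big[X(b_0)_{S_0\setminus S_l}+\xi^{b_0}\big].
$$
Both coefficient vectors have bounded norm, by (B.6). By (C1), each bracket exceeds $1/(2\varepsilon)$ in absolute value on at most $\varepsilon^2n/2$ indices. Hence $y^{b_0}+e$ is within $\varepsilon^2$ of $y^{b_l}$ outside at most $(\varepsilon+\varepsilon^2)n$ indices.

Put $v_l=b_l-w_l$. This vector is supported on $S_0\cup A_1\cup\dots\cup A_{l-1}$, and $y^{b_l}-Xv_l=Xw_l+\xi^{b_l}$. Condition (C1) for $b_l$ and Lemma A.3 give
$$
\hat I_k(Xw_l,\ y^{b_0}+e-Xv_l)\ge g_1(\|w_l\|_2).
$$
By (C3) for $b_0$, some $l$ satisfies $g_1(\|w_l\|_2)\le R|A_l|/s+\gamma\eta$. By (B.6), $\|w_l\|_2^2\le r_0^2+C\eta$. So the truncation in $g_1$ is inactive, and $\chi(\|w_l\|_2)\le\chi(r_0)+\gamma$. For this $l$,
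$$
J(\|w_l\|_2)\le R|A_l|/s+(\chi(r_0)+3\gamma)\eta .
$$
Together with (B.7), (B.8) and $|A_l|+|B_l|\le s$, this proves the claim.

**The radius of $\mathcal B$.** Let $b,b'$ be i.i.d. with a finitely supported law $\nu$ on $\mathcal B$, and put $\bar\omega=\mathbf E\,\omega(b,b')$. By (2.4),
$$
\tfrac12\mathbf E\|b-b'\|_2^2\le\mathbf E\,d(b,b')^2 .
$$
If $\bar\omega r_0^2\ge C\eta$, then (B.6) bounds the right side by $r_0^2$.

Otherwise, fix $b_0\in\mathcal B$ and let $\mathcal G=\{b\in\mathcal B:d(b,b_0)>r_\gamma\}$. If $\nu(\mathcal G)>0$, the claim shows that any $M$ draws from $\nu(\cdot\mid\mathcal G)$ contain a pair with overlap above $\omega_0$. Two independent draws therefore have such an overlap with probability at least $M^{-2}$. It follows that
$$
\nu(\mathcal G)^2\,\omega_0M^{-2}\le\bar\omega<C\eta/r_0^2 .
$$
Hence $\nu(\mathcal G)\le C'\sqrt\eta$ for every $b_0$, where $C'$ depends only on $R$ and $\gamma$. Using (B.6) on $\mathcal G$, we obtain in both cases
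$$
\tfrac12\mathbf E\|b-b'\|_2^2\le r_\gamma^2+CC'\eta^{3/2}.
$$

By Lemma A.4, $\mathcal B$ lies in a ball whose squared radius is at most the right side. Consequently
$$
\limsup_{\varepsilon\to0}\frac{\mathcal M(R,\varepsilon)-r_0}{\eta}\le\frac{\chi(r_0)+7\gamma}{J'(r_0)} .
$$
Letting $\gamma\to0$ completes the proof. ∎
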